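# The mean-of-order-p estimator beyond the regular region: uniform limit laws and true mean square error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-of-order-$p$ (MOP) estimator of a positive extreme value index $\gamma$ is studied for independent, identically distributed data and intermediate levels $k$. Under regular variation alone, and conditionally on the random threshold, its limit law is obtained uniformly over bounded sets of real $p$. In the same setting, an asymptotic equivalent of its true mean square error (MSE) is obtained uniformly over every half-line $p\ge -p_0$. Explicit unconditional formulae follow under the second-order condition, with the data bounded away from zero. Outside the regular region $p\gamma<1/2$, the MSE is not governed by the limit law. Its variance term is twice the variance of the normal approximation at $p\gamma=1/2$, and is an explicit multiple of $k^{1-1/(p\gamma)}$ for $1/2<p\gamma<1$. For a negative second-order parameter, the asymptotic minimum of the true MSE over deterministic $p\ge-p_0$ and $k=o(n)$ is determined. In that case the conjectured choice $p=1/\gamma$ converges only at the rate $1/\ln k$, and so does its plug-in version based on any faster pilot estimator.

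*Keywords:* Heavy tails; Mean square error; Optimal levels; Semi-parametric estimation; Stable laws; Statistics of extremes

## 1. The class of estimators and scope of the paper

Let $X_1,\dots,X_n$ be independent, identically distributed (i.i.d.) random variables (r.v.'s) with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Put $U(t):=F^{\leftarrow}(1-1/t)$. Throughout, $F$ has a positive *extreme value index* (EVI) $\gamma$, that is,

$$\lim_{t\to\infty}U(ty)/U(t)=y^\gamma,\qquad y>0. \tag{1}$$

A sequence of levels $k=k_n$ is *intermediate* if

$$k\to\infty\quad\text{and}\quad k/n\to0. \tag{2}$$

With $U_{ik}:=X_{n-i+1:n}/X_{n-k:n}$, the *mean-of-order-$p$* (MOP) EVI-estimators are

$$H_p(k):=\frac1p\Big(1-\frac1{M_p}\Big),\qquad M_p:=\frac1k\sum_{i=1}^kU_{ik}^p,\qquad p\ne0. \tag{3}$$

Their limit as $p\to0$ is the estimator of Hill (1975), $H_0(k):=k^{-1}\sum_i\ln U_{ik}$.

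The main theorem of Brilhante et al. (2013) gives consistency for fixed $0\le p<1/\gamma$ and, under a second-order condition, asymptotic normality for fixed $0\le p<1/(2\gamma)$. In their simulations, however, the smallest mean square errors (MSEs) occur for larger $p$, and their Conjecture 1 proposes $p=1/\gamma$. Limit laws for such fixed orders were later found by Gomes et al. (2022). We shall see that those laws do not give the MSE, nor in general its order of magnitude.

The results of this paper are the following.

- Under (1) alone, and given the threshold, we find the limit law of $H_p(k)$ uniformly over bounded sets of real $p$ (Theorem 2). The order may depend on $n$ and may approach $1/(2\gamma)$ or $1/\gamma$ at any speed.
- In the same setting, we find the true MSE up to a factor $1+o(1)$, uniformly over $p\ge-p_0$ for any fixed $p_0\ge0$ (Theorem 3). This is the main result. Theorem 4 gives explicit unconditional forms under the second-order condition.
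- For a negative second-order parameter, we minimise the true MSE over deterministic $p\ge-p_0$ and $k=o(n)$. Every sequence of orders with $\liminf p\gamma\ge1/2$ has asymptotic efficiency zero (Theorem 5).
- We extend consistency and the limit laws to suitable data-driven orders, including the plug-in form of the conjectured choice (Theorem 6).

Unconditional MSEs refer to data bounded away from zero, as explained in Section 2.3.

Section 2 collects the tools from *extreme value theory* (EVT) and reviews earlier work. Section 3 contains the limit laws and the MSE. Section 4 compares the orders at their optimal levels. Section 5 deals with adaptive orders and ends with some concluding remarks.

## 2. Background results in EVT

### 2.1. A short note on the first and second-order conditions

If $g$ is regularly varying with index $\alpha$ and $\varepsilon>0$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) state that, for all large $t$ and all $y\ge1$,

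$$(1-\varepsilon)y^{\alpha-\varepsilon}\le g(ty)/g(t)\le(1+\varepsilon)y^{\alpha+\varepsilon}. \tag{4}$$

Also, $g(ty)/g(t)\to y^\alpha$ locally uniformly on $(0,\infty)$.

Write $\Delta_t(y):=\ln U(ty)-\ln U(t)-\gamma\ln y$. The *second-order condition* is

$$\lim_{t\to\infty}\frac{\Delta_t(y)}{A(t)}=h_\rho(y):=\int_1^yx^{\rho-1}dx,\qquad y>0, \tag{5}$$

where $\rho\le0$, $A(t)\to0$ has ultimately constant sign, and $|A|$ is regularly varying with index $\rho$. Under (5), the inequality of Drees (1998), as given in de Haan and Ferreira (2006, Theorem B.2.18), implies that for every $\varepsilon>0$, all large $t$ and all $y\ge1$,

$$|\Delta_t(y)/A(t)-h_\rho(y)|\le\varepsilon(1+y^{\rho+\varepsilon}). \tag{6}$$

### 2.2. Known asymptotic behaviour of the MOP EVI-estimators

Define

$$\sigma_a^2:=\frac{\gamma^2(1-a)^2}{1-2a}\quad(a<1/2),\qquad b_a:=\frac{1-a}{1-a-\rho}\quad(a<1). \tag{7}$$

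**Theorem 1** (Brilhante et al., 2013, Theorem 2). *Fix $p\ge0$ and put $a=p\gamma$. Under (1) and (2), $H_p(k)$ is consistent if $a<1$. If also (5) holds and $a<1/2$, then*

$$H_p(k)\overset d=\gamma+\sigma_aZ_k/\sqrt k+b_aA(n/k)+o_p(A(n/k)),$$

*with $Z_k$ asymptotically standard normal.*

The same class was introduced independently by Paulauskas and Vaičiulis (2013) and Beran et al. (2014), whose results include negative $p$. Third-order expansions are in Caeiro et al. (2016). Location-invariant versions, and plug-in orders in the regular region, are in Gomes et al. (2016).

The closest work is Gomes et al. (2022). It treats fixed $p\ge1/(2\gamma)$ and obtains normal and sum-stable limits, as well as an almost degenerate estimation. No novelty is claimed here for the second-order limit laws at a fixed $p\le1/\gamma$, or for consistency at $p=1/\gamma$. Our constants are derived independently and have not been checked against that paper.

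Power means of the log-excesses form a different class. For that class, Kevei et al. (2022) let the power depend on $n$, and Henriques-Rodrigues et al. (2026) give recent reduced-bias versions. Comparisons in this literature usually follow de Haan and Peng (1998) and use the second moment of the approximating normal law. To our knowledge, the true MSE of $H_p(k)$ outside the regular region has not been determined before.

### 2.3. Conditioning on the threshold

The estimator is undefined when $X_{n-k:n}\le0$, so its MSE requires a convention. We fix any $x_0>0$ and replace each $X_i$ by $\max(X_i,x_0)$. Under (2), this alters $H_p(k)$ only on an event of exponentially small probability. None of the limits below depends on $x_0$.

Let $Y,Y_1,Y_2,\dots$ be i.i.d. with $\mathbb P(Y>y)=1/y$, $y\ge1$. Write $X_i=U(Y_i^*)$ for another such sample, and let $T:=Y^*_{n-k:n}$. Given $T=t$, the $U_{ik}$ are distributed as the ordered values of $R(Y_1),\dots,R(Y_k)$, where $R(y):=U(ty)/U(t)$. We denote this conditional law by $\mathbb P_t$, and its expectation by $\mathbb E_t$.

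Under (2), $T\to\infty$ in probability. Hence a convergence in law or in probability that holds under $\mathbb P_t$ for every $t=t_n\to\infty$ also holds unconditionally.

For $y\ge1$, and with $\wedge$ denoting the minimum, put

$$z(y):=R(y)^p,\quad f(y):=\int_0^{\ln R(y)}e^{pu}du,\quad m:=\mathbb Ez(Y\wedge k),\quad\mu:=\mathbb Ef(Y\wedge k). \tag{8}$$

Thus $z=1+pf$ and $m=1+p\mu$. Our results involve one centring and two different scales:

$$\gamma_t(p):=\frac\mu m,\qquad s_t^2(p):=\frac{\operatorname{Var}f(Y\wedge k)}{km^4},\qquad v_t(p):=\frac1{km^4}\operatorname{Var}\Big(\frac{f(Y)}{1+z(Y)/(km)}\Big). \tag{9}$$

Let $\Sigma:=\sum_{i\le k}(f(Y_i)-\mu)$ and $\tau^2:=k\operatorname{Var}f(Y\wedge k)$. Since $H_p(k)=k^{-1}\sum_if(Y_i)/M_p$ for every real $p$, with $M_0=1$, we have

$$H_p(k)-\gamma_t(p)=\frac{\Sigma}{kmM_p}=s_t(p)\,\frac\Sigma\tau\,\frac m{M_p}. \tag{10}$$

Below, $C$ and $c$ are positive constants, and bounds along a sequence are meant to hold eventually.

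**Lemma 1.** *Assume (2) and (5). Let $p_n\ge-p_0$, $w_n\ge c/k$ and $b\ge0$. If $\mathbb E_t(H_{p_n}(k)-\gamma)^2\sim w_n+b^2A^2(t)$ for every $t=t_n\to\infty$, then*

$$\operatorname{MSE}(H_{p_n}(k)):=\mathbb E(H_{p_n}(k)-\gamma)^2\sim w_n+b^2A^2(n/k).$$

**Proof.** For $p>0$ we have $H_p\le p^{-1}\ln M_p\le\max_i\ln U_{ik}$. For $p<0$, Jensen's inequality gives $H_p\le(e^{|p|H_0}-1)/|p|$. So $0\le H_p\le kH_0e^{p_0H_0}$ for all $p\ge-p_0$.

By (4) and $U\ge x_0$, we have $R(y)\le Cy^{\gamma+1}$ for all $t,y\ge1$. Thus $H_0\le C+(\gamma+1)k^{-1}\sum_i\ln Y_i$, and $\mathbb E_tH_p^2=O(k^2)$ uniformly in $t$. For fixed $t_0>1$,

$$\mathbb P(T<t_0)=\mathbb P(\operatorname{Bin}(n,1/t_0)\le k)\le e^{-cn}.$$

The event $\{T<t_0\}$ therefore contributes $o(w_n)$ to the MSE.

Given $\varepsilon>0$, the hypothesis yields a $t_0$ such that the assumed equivalence holds within a factor $1\pm\varepsilon$ for all $t\ge t_0$ and all large $n$. Since $1/T$ has a Beta$(k+1,n-k)$ law, $kT/n\to1$ in probability and $\mathbb E(kT/n)^r\to1$ for each real $r$. By (4), applied to $|A|$, and uniform integrability, $\mathbb E[A^2(T);T\ge t_0]\sim A^2(n/k)$ if $t_0$ is large. The result follows. □

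## 3. Asymptotic behaviour of MOP EVI-estimators of arbitrary order

### 3.1. Limit laws under the first-order condition

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $a>1/2$, the limit

$$S_a:=\lim_{N\to\infty}\Big(\sum_{\Gamma_j\le N}\Gamma_j^{-a}-\int_0^N\max(x,1)^{-a}dx\Big) \tag{11}$$

exists in probability. It is stable with index $1/a$ and totally skewed to the right. Its mean is $a/(1-a)$ if $a<1$. If $a>1$, then $1+(1-1/a)S_a=(1-1/a)\sum_j\Gamma_j^{-a}>0$.

Let $W_a$ be standard normal for $a\le1/2$, and put

$$W_a:=\sqrt{1-\frac1{2a}}\;\frac{S_a}{1+\max(1-1/a,0)\,S_a},\qquad a>1/2. \tag{12}$$

**Theorem 2.** *Assume only (1). If $t\to\infty$, $k\to\infty$ and $p\gamma\to a\in\mathbb R$, then $(H_p(k)-\gamma_t(p))/s_t(p)\overset d\to W_a$ under $\mathbb P_t$. Consequently, under (2) and for every $p_0$,*

$$\sup_{|p|\le p_0}\ \sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{H_p(k)-\gamma_T(p)}{s_T(p)}\le x\Big)-\mathbb P(W_{p\gamma}\le x)\Big|\to0.$$

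The proof uses the classical truncation and Poisson methods for heavy-tailed sums; see LePage et al. (1981) and Csörgő et al. (1986).

**Proof.** We have $z(y)\to y^a$ and $f(y)\to\gamma h_a(y)$, with $h_a$ defined as in (5). By (4), $z(y)+f(y)\le Cy^d$ for any fixed $d>\max(a,0)$. Dominated convergence and Fatou's lemma give

$$m\to\frac1{1-a},\quad\mu\to\frac\gamma{1-a}\quad\text{if }a<1;\qquad m\to\infty\quad\text{if }a\ge1. \tag{13}$$

*The case $a<1/2$.* Take $d<1/2$. Both $f(Y)$ and $f(Y\wedge k)$ converge in $L^2$ to $\gamma h_a(Y)$, whose variance is $\sigma_a^2/(1-a)^4$. Moreover, $\mathbb Ef(Y)-\mu=O(k^{d-1})=o(k^{-1/2})$. The central limit theorem for the $h_a(Y_i)$ now gives $\Sigma/\tau\overset d\to\mathcal N(0,1)$. Also $M_p/m-1=p\Sigma/(km)\to0$ in probability, and (10) gives the claim.

*Moments when $a\ge1/2$.* Here $p>0$ and $p\Sigma=\sum_i(z(Y_i)-m)$. For $r=1,2$,

$$\frac{k\,\mathbb Ez^r(Y\wedge k)}{z^r(k)}=1+\int_{1/k}^1\Big(\frac{z(kx)}{z(k)}\Big)^r\frac{dx}{x^2}\longrightarrow\begin{cases}ra/(ra-1)&\text{if }ra>1,\\ \infty&\text{if }ra\le1.\end{cases} \tag{14}$$

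The first limit follows from (4) and dominated convergence, the second from Fatou's lemma. Fatou's lemma also gives $\mathbb Ez^2(Y\wedge k)\to\infty$. For each fixed $N$, the Cauchy–Schwarz inequality gives $m\le z(N)+(\mathbb Ez^2(Y\wedge k)/N)^{1/2}$. Hence $m^2=o(\mathbb Ez^2(Y\wedge k))$, and

$$p^2\tau^2\sim k\,\mathbb Ez^2(Y\wedge k). \tag{15}$$

*The sum when $a=1/2$.* By (14) and (15), $z(k)=o(\tau)$. Lindeberg's theorem shows that $\sum_i(z(Y_i\wedge k)-m)/(p\tau)$ is asymptotically standard normal. The number of $Y_i$ above $k$ is $O_p(1)$, and $\max_iY_i=O_p(k)$. So removing the truncation changes the sum by $O_p(z(k))$, and $\Sigma/\tau\overset d\to\mathcal N(0,1)$.

*The sum when $a>1/2$.* The points $k/Y_i$ are uniform on $(0,k)$. Those in $(0,N]$, with $N>1$ fixed, converge in law to the $\Gamma_j\le N$. Also $z(k/x)/z(k)\to x^{-a}$ locally uniformly. Therefore

$$\frac1{z(k)}\sum_{i=1}^k\Big(z(Y_i)I_{\{Y_i\ge k/N\}}-\mathbb E[z(Y\wedge k);Y\ge k/N]\Big)$$

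converges in law to the expression in brackets in (11). The rest of $p\Sigma/z(k)$ is centred, with variance at most

$$\int_N^k\big(z(k/x)/z(k)\big)^2dx\to\int_N^\infty x^{-2a}dx.$$

Letting $N\to\infty$ gives $p\Sigma/z(k)\overset d\to S_a$. By (14) and (15), $z(k)/(p\tau)\to\sqrt{1-1/(2a)}$.

*The denominator.* If $1/2\le a\le1$, then $(p\tau/(km))^2\le z(k)/(km)\to0$, by (14). Together with the first case, this shows that

$$M_p/m\to1\ \text{ in probability},\qquad a\le1. \tag{16}$$

If $a>1$, (14) gives $M_p/m=1+(1-1/a+o(1))\,p\Sigma/z(k)$. In both cases (10) yields the limit $W_a$.

The convergence holds along every sequence with $p\gamma\to a$, so a diagonal argument shows that the law of $W_a$ is weakly continuous in $a$. Each of these laws is atomless. The uniform statement follows by taking convergent subsequences of $p_n\in[-p_0,p_0]$ and applying Pólya's theorem. □

**Remark 1.** The proof also shows that, for every $a\in\mathbb R$ and fixed $N$,

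$$k\,\mathbb Ef^2(Y\wedge k)=O(\tau^2),\qquad f(Nk)=O(\tau),\qquad m/M_p=O_p(1). \tag{17}$$

For $a\ge1/2$, the first two bounds follow from $f\le z/p$, (14) and (15).

**Remark 2.** For a bounded sequence $p_n$, the standardised estimator in Theorem 2 is asymptotically normal if and only if $\limsup p_n\gamma\le1/2$.

### 3.2. The mean square error under the first-order condition

The limit law has scale $s_t$. The main theorem says that the MSE is governed by $v_t$ instead.

**Theorem 3.** *Assume only (1), and fix $p_0\ge0$. As $t\to\infty$ and $k\to\infty$, in any manner,*

$$\sup_{p\ge-p_0}\left|\frac{\mathbb E_t(H_p(k)-\gamma)^2}{(\gamma_t(p)-\gamma)^2+v_t(p)}-1\right|\to0. \tag{18}$$

**Proof.** It suffices to work along sequences with $p\gamma\to a\in(-\infty,\infty]$ on which $p$ is always positive, always negative or always zero. We drop the arguments of $H_p(k)$, $\gamma_t(p)$, $s_t(p)$ and $v_t(p)$, and write $H$, $\gamma_t$, $s$ and $v$. Steps 1–3 treat $a\le1$. If $p=0$, then $\operatorname{Var}H=(1+1/k)^2v$, so in Steps 1 and 2 we assume $p\ne0$.

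Put

$$\xi:=\frac{z(Y)}{km},\qquad\phi(\lambda):=\mathbb Ee^{-\lambda\xi},\qquad Q:=\frac{M_p}m.$$

Then $Q$ is a sum of $k$ independent copies of $\xi$, and $\operatorname{Var}H=\operatorname{Var}(1/Q)/(pm)^2$. We express negative moments through Laplace transforms, as in Cressie et al. (1981).

*Step 1: an integrability bound.* We claim that

$$\int_0^\infty\lambda^4\phi(\lambda)^{k-1}d\lambda=O(1). \tag{19}$$

Let $p>0$. For real $j\in[1,k]$, put $m_j:=\mathbb Ez(Y\wedge j)$, so that $m_j\ge z(j)/j$. Since $a\le1$, (4) gives $z(y)\le2z(j)(y/j)^2$ for $y\ge j$. As $\mathbb E(Y\wedge k)^2\le2k$,

$$m\le m_j+4k\,z(j)/j^2\le5(k/j)\,m_j.$$

For $1\le\lambda\le k^2$, take $j=k/\sqrt\lambda$ and $r:=m_j/m\ge1/(5\sqrt\lambda)$. The r.v. $D:=\lambda z(Y\wedge j)/(km)$ satisfies $D\le\lambda\xi$, $D\le r\sqrt\lambda$ and $k\mathbb ED=\lambda r$. Using $1-e^{-x}\ge x/(1+x)$, we get

$$-k\ln\phi(\lambda)\ge k\,\mathbb E(1-e^{-D})\ge\frac{\lambda r}{1+r\sqrt\lambda}\ge\frac{\sqrt\lambda}6.$$

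For $\lambda>k^2$, the bounds $z\ge1$ and $m\le5k$ give $-k\ln\phi(\lambda)\ge\lambda/m\ge\sqrt\lambda/5$. This proves (19) for $p>0$.

Let $p<0$. Then $m\le1$ and $z(y)\ge cy^{-q}$, with $q=p_0(\gamma+1)$. Let $Q'$ be the sum of the first $k-1$ terms of $Q$. The inequality between arithmetic and geometric means gives $Q'\ge(c/2)\prod_{i<k}Y_i^{-q/(k-1)}$. The integral in (19) equals

$$24\,\mathbb E(Q')^{-5}\le C\big(1-5q/(k-1)\big)^{-(k-1)}=O(1).$$

*Step 2: the variance.* Let

$$K(\lambda,\nu):=\phi(\lambda+\nu)-\phi(\lambda)\phi(\nu)=\operatorname{Cov}(e^{-\lambda\xi},e^{-\nu\xi}).$$

This is nonnegative, being the covariance of two decreasing functions of $\xi$. From $1/x=\int_0^\infty e^{-\lambda x}d\lambda$ we obtain, with integrals over $(0,\infty)^2$,

$$V:=\operatorname{Var}\frac1{1+\xi}=\iint e^{-\lambda-\nu}K\,d\lambda\,d\nu,$$

$$\operatorname{Var}\frac1Q=\iint\big(\phi(\lambda+\nu)^k-\phi(\lambda)^k\phi(\nu)^k\big)d\lambda\,d\nu=k\iint\omega K\,d\lambda\,d\nu,$$

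where $(\phi(\lambda)\phi(\nu))^{k-1}\le\omega(\lambda,\nu)\le\phi(\lambda+\nu)^{k-1}$. By (16), $\phi(\lambda)^k\to e^{-\lambda}$. Thus $\omega\to e^{-\lambda-\nu}$ pointwise.

We next bound $K$ by a multiple of $V$. The number $x_1:=z(2)/(km)$ is a median of $\xi$, and $x_1\le1$ eventually. For $x\ge0$,

$$|e^{-\lambda x}-e^{-\lambda x_1}|\le(1+\lambda)\min(1,|x-x_1|)\le6(1+\lambda)\Big|\frac1{1+x}-\frac1{1+x_1}\Big|.$$

A mean and a median differ by at most one standard deviation, so the second moment about a median is at most twice the variance. Hence $\operatorname{Var}e^{-\lambda\xi}\le72(1+\lambda)^2V$, and $K\le72(1+\lambda)(1+\nu)V$. It follows that

$$\Big|\frac{\operatorname{Var}(1/Q)}{kV}-1\Big|\le72\iint(1+\lambda)(1+\nu)\,|\omega-e^{-\lambda-\nu}|\,d\lambda\,d\nu.$$

The integral over $\lambda+\nu\le N$ tends to zero by bounded convergence. The remainder is at most

$$\int_N^\infty u(1+u)^2\big(\phi(u)^{k-1}+e^{-u}\big)du\le C/N,$$

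by (19). Thus $\operatorname{Var}(1/Q)\sim kV$. Finally,

$$\frac1{1+1/(km)}-\frac1{1+\xi}=\frac p{km+1}\cdot\frac{f(Y)}{1+\xi},$$

and $km\to\infty$. We conclude that $\operatorname{Var}H\sim kV/(pm)^2\sim v$.

*Step 3: the mean.* Put $\zeta:=(H-\gamma_t)/\sqrt v$, so that $\operatorname{Var}\zeta\to1$. Apply Theorem 2 and Fatou's lemma to the squared difference of two independent copies of $(H-\gamma_t)/s$. This gives $\liminf v/s^2\ge\operatorname{Var}W_a$, which is $1$ for $a\le1/2$ and infinite for $1/2<a\le1$.

Every subsequence therefore has a further subsequence along which $\zeta$ converges in law to a centred normal r.v., possibly degenerate. Tightness and bounded variances imply that $\zeta$ is bounded in $L^2$. Hence $\mathbb E_t\zeta\to0$, and

$$\mathbb E_t(H-\gamma)^2=\big(\gamma_t-\gamma+o(\sqrt v)\big)^2+v(1+o(1))\sim(\gamma_t-\gamma)^2+v.$$

*Step 4: the case $1<a\le\infty$.* For any $p>0$, the r.v. $\eta:=z(Y)/(1+\xi)$ satisfies

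$$\eta\le\min(z(Y),km),\qquad\mathbb E\eta\le m+km\,\mathbb P(Y>k)=2m. \tag{20}$$

Hence $v\le\mathbb E\eta^2/(p^2km^4)\le2/(pm)^2$.

Both $m$ and $M_p$ are nondecreasing in $p$. By (13) and (16), they tend to infinity already at $p=1/\gamma$, the latter in probability. So $v\to0$, while $H$ and $\gamma_t=(1-1/m)/p$ lie in $[0,\gamma]$ and tend to $\gamma/a$. The numerator and denominator in (18) both tend to $\gamma^2(1-1/a)^2>0$. □

### 3.3. Explicit forms under the second-order condition

For $1/2<a<1$, write

$$C_a:=\frac{(1-a)^{2+1/a}}{a^3}\,\frac{\pi\theta}{\sin\pi\theta},\qquad\theta:=\frac1a-1.$$

**Theorem 4.** *Assume (2) and (5), with the convention of Section 2.3. Let $a_n:=p_n\gamma\to a$, and put*

$$\ell_n:=\mathbb E(Y\wedge k)^{a_n}=1+a_n\int_1^ky^{a_n-2}dy.$$

*(i) If $-\infty<a<1$ and $\rho\le0$, then*

$$H_{p_n}(k)=\gamma+u_nZ_n+b_aA(n/k)+o_p\big(u_n+|A(n/k)|\big), \tag{21}$$

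$$\operatorname{MSE}(H_{p_n}(k))\sim w_n+b_a^2A^2(n/k), \tag{22}$$

*where $u_n>0$, $w_n$ and the limit law of $Z_n$ are as follows.*

| | Limit of $Z_n$ | $u_n^2$ | $w_n$ |
|---|---|---|---|
| $a<1/2$ | $\mathcal N(0,1)$ | $\sigma_a^2/k$ | $\sigma_a^2/k$ |
| $a=1/2$ | $\mathcal N(0,1)$ | $\frac{\gamma^2}{4k}\int_1^ky^{2a_n-2}dy$ | $\frac{\gamma^2}{4k}\int_1^{k^{1/a_n}}y^{2a_n-2}dy$ |
| $1/2<a<1$ | $S_a-\frac a{1-a}$ | $\frac{\gamma^2(1-a)^4}{a^2}k^{2a_n-2}$ | $\gamma^2C_a\,k^{1-1/a_n}$ |

*(ii) If $a=1$ and $\rho<0$, then, with $Z_n\overset d\to S_1$,*

$$H_{p_n}(k)=\gamma-\frac{\gamma k^{a_n-1}}{\ell_n}\Big(1-\frac{Z_n}{\ell_n}\Big)+\frac{A(n/k)}{|\rho|\ell_n}(1+o_p(1)). \tag{23}$$

*Moreover, $k^\varepsilon\operatorname{MSE}(H_{p_n}(k))\to\infty$ for every $\varepsilon>0$, and $\operatorname{MSE}(H_{1/\gamma}(k))\sim\gamma^2/\ln^2k$.*

*(iii) If $1<a\le\infty$, then $\operatorname{MSE}(H_{p_n}(k))\to\gamma^2(1-1/a)^2$.*

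**Proof.** We work under $\mathbb P_t$, for an arbitrary $t=t_n\to\infty$, and prove the statements with $A(t)$ in place of $A(n/k)$. This suffices, by Lemma 1 and because $A(T)/A(n/k)\to1$ in probability. Part (iii) is Step 4 above, so let $a\le1$.

*The centring.* Put $\tilde Y:=Y\wedge k$ and $\mu^0:=\gamma\int_1^ky^{a_n-2}dy$, the value of $\mu$ when $R(y)=y^\gamma$. Then $\ell_n=1+p\mu^0$, and a direct calculation gives

$$\gamma_t-\gamma=-\frac{\gamma k^{a_n-1}}{\ell_n}+\frac{\mu-\mu^0}{m\ell_n},\qquad\mu-\mu^0=\mathbb E\Big[\tilde Y^{a_n}\int_0^{\Delta_t(\tilde Y)}e^{pu}du\Big]. \tag{24}$$

By (4) and (6), the inner integral is bounded in modulus by $C|A(t)|\tilde Y^\varepsilon$, for any fixed $\varepsilon>0$. If $a<1$, dominated convergence gives $\ell_n\to1/(1-a)$ and

$$\frac{\mu-\mu^0}{A(t)}\to\mathbb E[Y^ah_\rho(Y)]=\frac1{(1-a)(1-a-\rho)}.$$

Therefore

$$\gamma_t-\gamma=-\gamma(1-a)k^{a_n-1}(1+o(1))+b_aA(t)(1+o(1)),\qquad a<1. \tag{25}$$

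If $a=1$ and $\rho<0$, the inner integral in (24) is $A(t)(h_\rho(\tilde Y)+o(1))$, uniformly. Since $h_\rho(\infty)=1/|\rho|$ and $\ell_n\to\infty$, we get $\mu-\mu^0\sim A(t)\ell_n/|\rho|$.

*The scales.* If $a<1/2$, dominated convergence gives $ks^2\to\sigma_a^2$ and $kv\to\sigma_a^2$.

For $1/2\le a\le1$, suppose for now that

$$\sup_{1\le y\le k^3}|\Delta_t(y)|\to0. \tag{26}$$

By (6), this always holds if $\rho<0$. Under (26), $z(y)\sim y^{a_n}$ uniformly for $y\le k^3$, and $m\sim\ell_n=k^{o(1)}$. From $s=\tau/(km^2)$, (14) and (15),

$$s\sim u_n\quad(a=1/2),\qquad s\sim\sqrt{\frac{2a}{2a-1}}\,\frac{\gamma k^{a_n-1}}{a\ell_n^2}\quad(1/2<a\le1). \tag{27}$$

With $\eta$ as in (20), we have $pf(Y)/(1+\xi)=(1+1/(km))\eta-1$. Hence $v\sim\operatorname{Var}\eta/(p^2km^4)$. Put

$$I:=\int_1^\infty\frac{y^{2a_n-2}\,dy}{(1+y^{a_n}/(km))^2}.$$

The range beyond $k^3$ contributes at most $m^2/k$ to either $\mathbb E\eta^2$ or $I$. By (20) and (26), it follows that $\operatorname{Var}\eta=I(1+o(1))+O(m^2)$.

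If $a>1/2$, the substitution $x=y^{a_n}/(km)$ gives

$$I\sim\frac{(km)^{2-1/a_n}}a\int_0^\infty\frac{x^{-\theta}\,dx}{(1+x)^2}=\frac{(km)^{2-1/a_n}}a\,\frac{\pi\theta}{\sin\pi\theta},$$

the last factor being $1$ when $a=1$. This dominates $m^2$, so

$$v\sim\frac{\gamma^2}{a^3}\,\frac{\pi\theta}{\sin\pi\theta}\,k^{1-1/a_n}\ell_n^{-2-1/a_n}. \tag{28}$$

For $a<1$ this says that $v\sim w_n$.

If $a=1/2$, put $B:=k^{1/a_n}$ and substitute $y=Bx$. Then $I/B^{2a_n-1}$ differs from $\int_{1/B}^1x^{2a_n-2}dx$ by at most

$$2\int_0^1x^{3a_n-2}dx+m^2\int_1^\infty x^{-2}dx=O(1).$$

By Fatou's lemma, $\int_{1/B}^1x^{2a_n-2}dx\to\infty$. So $I\sim\int_1^By^{2a_n-2}dy\to\infty$, and again $v\sim w_n$.

*Proof of (i).* Let $W:=(H-\gamma_t)/s$. Take $Z_n:=W$ if $a\le1/2$, and $Z_n:=\sqrt{2a/(2a-1)}\,W-a/(1-a)$ otherwise. Theorem 2 gives the stated limits of $Z_n$.

We have $k^{a_n-1}=o(u_n)$ for $a\le1/2$; at $a=1/2$ this is (14) with $z(y)=y^{a_n}$. Also $k^{2a_n-2}=o(w_n)$ for every $a<1$. Indeed, $w_n\ge u_n^2$ for $a\le1/2$, and $2a-2<1-1/a$ for $1/2<a<1$. Now (21) follows from (25) and the values of $s$. Likewise, (22) follows from (25), $v\sim w_n$ and Theorem 3.

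It remains to remove (26) when $\rho=0$ and $1/2\le a<1$. Fix $d\in(a,1)$ and put $\delta:=(1/d-1)/3$. From $z(y)\le Cy^d$ we get

$$s^2=O(k^{2d-2}),\qquad v=O\big(k^{-1}\mathbb E\min(Y^d,k)^2\big)=O(k^{1-1/d}).$$

Thus $s^2$, $v$, $u_n^2$, $w_n$ and $k^{2a_n-2}$ are all $O(k^{-3\delta})$. Along indices with $|A(t)|>k^{-\delta}$, they are all $o(A^2(t))$, so (21) and (22) follow from (25) and Theorems 2 and 3. Along the other indices, (6) gives $|\Delta_t(y)|\le Ck^{-\delta}y^{\delta/4}$, so (26) holds.

*Proof of (ii).* Formula (23) follows from (24), the estimate of $\mu-\mu^0$, (27) and $W_1=S_1/\sqrt2$. By (28), $v=k^{o(1)}$, and Theorem 3 gives the lower bound on the MSE. For $p=1/\gamma$ we have $\gamma_t-\gamma=-\gamma/m\sim-\gamma/\ln k$ and $v\sim\gamma^2/\ln^3k$, which gives the last claim. □

**Remark 3.** For fixed $0\le p<1/(2\gamma)$, (21) is the representation in Theorem 1. In that region, (22) shows that the usual asymptotic MSE is equivalent to the true one.

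**Remark 4.** This equivalence fails from the boundary onwards, unless the bias dominates. At $p=1/(2\gamma)$,

$$u_n^2=\frac{\gamma^2\ln k}{4k},\qquad w_n=\frac{\gamma^2\ln k}{2k}.$$

More generally, if $(2a_n-1)\ln k\to x\in\mathbb R$, then $w_n/u_n^2\to1+e^x$, although the limit law is normal. For fixed $a\in(1/2,1)$, the ratio grows like $k^{(2a-1)(1-a)/a}$.

The reason is visible in (9). The limit law depends on values of $Y$ up to order $k$. The MSE also depends on the rare values of order $k^{1/a}$, each of which moves the estimator by a fixed amount. A similar gap between variance and scale is classical for renewal counts (Feller, 1949).

## 4. Comparison of all orders at optimal levels

Let $\rho<0$, and choose $\kappa_n$ with $\kappa_nA^2(n/\kappa_n)\to1$. Such a sequence is obtained by asymptotic inversion of $t/A^2(t)$, and it satisfies $\kappa_n=n^{-2\rho/(1-2\rho)+o(1)}$. For $a<1/2$, put

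$$L(a):=\min_{x>0}\Big(\frac{\sigma_a^2}x+b_a^2x^{-2\rho}\Big)=(1-2\rho)\Big(\frac{\sigma_a^2}{-2\rho}\Big)^{\frac{-2\rho}{1-2\rho}}\big(b_a^2\big)^{\frac1{1-2\rho}}.$$

Brilhante et al. (2013, Eq. (29)) report that the best fixed order in the regular region, for the asymptotic MSE, is $\varphi(\rho)/\gamma$, where

$$\varphi(\rho):=1-\rho/2-\sqrt{\rho^2-4\rho+2}\,/2.$$

This order is in fact optimal for the true MSE, among all sequences of orders that are bounded below.

**Theorem 5.** *Assume (5) with $\rho<0$, with the convention of Section 2.3. Let $\bar k_n=o(n)$ and $\bar k_n/\kappa_n\to\infty$. If $p_n\gamma\to a\in(-\infty,\infty]$, then*

$$\kappa_n\min_{1\le k\le\bar k_n}\operatorname{MSE}(H_{p_n}(k))\to\begin{cases}L(a)&\text{if }a<1/2,\\ \infty&\text{if }a\ge1/2.\end{cases} \tag{29}$$

*Consequently, for every $p_0\ge0$,*

$$\inf_{p\ge-p_0}\ \min_{1\le k\le\bar k_n}\operatorname{MSE}(H_p(k))\sim L(\varphi(\rho))/\kappa_n.$$

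*A sequence $p_n\ge-p_0$ attains this value asymptotically if and only if $p_n\gamma\to\varphi(\rho)$.*

**Proof.** For $a<1/2$, the upper bound in (29) follows from (22) with $k=\lceil x\kappa_n\rceil$. For the lower bounds, take any $k=k_n\le\bar k_n$. Passing to a subsequence, we may assume that either $k$ is constant, or $k\to\infty$ and $k/\kappa_n\to x\in[0,\infty]$.

If $k$ is constant, $T$ still tends to infinity. Then $H_{p_n}(k)$ converges in law to a nondegenerate r.v. if $a<\infty$, and to $0$ if $a=\infty$. By Fatou's lemma the MSE stays away from zero, so $\kappa_n\operatorname{MSE}\to\infty$.

Let $k\to\infty$. Regular variation and (4) give $\kappa_nA^2(n/k)\to x^{-2\rho}$. There are three cases.

- If $a<1/2$, (22) gives $\kappa_n\operatorname{MSE}\to\sigma_a^2/x+b_a^2x^{-2\rho}\ge L(a)$.
- If $1/2\le a<1$, then $kw_n\to\infty$. So $\kappa_nw_n\to\infty$ if $x<\infty$, while $\kappa_nb_a^2A^2(n/k)\to\infty$ if $x=\infty$.
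- If $a\ge1$, Theorem 4(ii) and (iii) give $\operatorname{MSE}\ge n^{-\varepsilon}$ eventually, for every $\varepsilon>0$.

This proves (29). Finally,

$$(1-2\rho)\frac{d}{da}\ln L(a)=\frac{-2\rho\,\big(-2a^2+(4-2\rho)a-1\big)}{(1-a)(1-2a)(1-a-\rho)}.$$

On $(-\infty,1/2)$ this changes sign only once, from negative to positive, at $\varphi(\rho)\in(0,1/2)$. The remaining claims follow from (29) by taking subsequences of $p_n$ that converge in $[-p_0,\infty]$. □

**Remark 5.** Let $A(t)=\gamma\beta t^\rho$, with $\beta\neq0$ and $\rho<0$, and fix $a\in(1/2,1)$. The minimum over $k$ of the right side of (22) has order $n^{2\rho\theta/(\theta-2\rho)}$, with $\theta=1/a-1<1$. The Hill estimator attains this rate with $\theta$ replaced by $1$, so the loss is a power of $n$. This agrees with the trend in Table 3 of Brilhante et al. (2013), where the efficiencies for $a=0.6,\dots,0.9$ all decrease with $n$.

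**Remark 6.** Levels close to $n$ behave differently. For a generalised Pareto sample, not bounded away from zero, $X_{1:n}=O_p(1/n)$. Hence, for every fixed $p>0$,

$$1/p-H_p(n-1)=1/(pM_p)=O_p(n^{-p}),$$

whatever the value of $\gamma$. A simulation that sets $p=1/\gamma$ and optimises over all $k$ can thus return the value of $\gamma$ that was put in. This may explain the very large efficiencies reported for that order.

## 5. An adaptive choice of p

In this section $\hat p$ may be any function of the sample.

**Theorem 6.** *Assume (1) and (2).*

*(i) For every $p_0\ge0$,*

$$\sup_{p\ge-p_0}\Big|H_p(k)-\frac\gamma{\max(1,p\gamma)}\Big|\overset p\to0.$$

*Thus, for $\hat p\ge-p_0$, the estimator $H_{\hat p}(k)$ is consistent if and only if $\max(1,\hat p\gamma)\overset p\to1$.*

*(ii) If $p_n\gamma\to a\in\mathbb R$ and $(\hat p-p_n)\ln k\overset p\to0$, then*

$$\big(H_{\hat p}(k)-\gamma_T(\hat p)\big)/s_T(p_n)\overset d\to W_a.$$

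*If also (5) holds and $a<1$, the representation (21) holds for $H_{\hat p}(k)$.*

*(iii) If (5) holds with $\rho<0$, and $(\hat\gamma-\gamma)\ln k\overset p\to0$, then*

$$\big(H_{1/\hat\gamma}(k)-\gamma\big)\ln k\overset p\to-\gamma.$$

**Proof.** We work under $\mathbb P_t$, with $t\to\infty$, and write $f_p$, $z_p$, $m(p)$ and $\mu(p)$ to display the order. The estimates are uniform in $p$, so it does not matter how $\hat p$ depends on the sample.

(i) Fix $\varepsilon\in(0,1)$ and put $q:=(1-\varepsilon)/\gamma$. For fixed $p<1/\gamma$, the proof of Theorem 2 gives $k^{-1}\sum_if_p(Y_i)\to\gamma/(1-p\gamma)$ in probability. The left side is monotone in $p$ and the limit is continuous, so the convergence is uniform on $[-p_0,q]$. Hence $H_p(k)\to\gamma$ uniformly there. For $p\ge q$,

$$0\le\frac1p-H_p(k)\le\frac1{qM_q}\overset p\to\frac\varepsilon q,\qquad0\le\frac1p-\frac\gamma{\max(1,p\gamma)}\le\frac\varepsilon q.$$

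Letting $\varepsilon\to0$ proves (i).

(ii) Choose $\varepsilon_n\to0$ such that $\hat p$ lies in $J_n:=\{p:|p-p_n|\le\varepsilon_n/\ln k\}$ with probability tending to one. Fix $N>1$. For $y\le Nk$ we have $\ln R(y)\le C\ln k$. By (8), uniformly for such $y$ and for $p\in J_n$,

$$z_p=(1+o(1))z_{p_n},\qquad f_p=(1+o(1))f_{p_n},\qquad0\le\partial_pf_p\le C(\ln k)f_{p_n}. \tag{30}$$

Put $\Sigma_N(p):=\sum_if_p(Y_i\wedge Nk)-k\mu(p)$. Split its derivative into a centred sum and its expectation. By (30) and (17), with $\tau$ computed at $p_n$,

$$\mathbb E_t|\Sigma_N'(p)|\le C\ln k\,\Big(\big(k\,\mathbb Ef_{p_n}^2(Y\wedge Nk)\big)^{1/2}+f_{p_n}(Nk)\Big)=O(\tau\ln k).$$

Integration over $J_n$ gives $\sup_{p\in J_n}|\Sigma_N(p)-\Sigma_N(p_n)|=o_p(\tau)$.

The event $\{\max_iY_i\le Nk\}$ has probability at least $1-1/N$. On it, $\Sigma_N(p)$ is the sum $\Sigma$ in (10). By (30), on the same event $M_p/M_{p_n}\to1$ and $m(p)/m(p_n)\to1$, uniformly on $J_n$. Since $N$ is arbitrary, (10) and (17) give

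$$\sup_{p\in J_n}\big|H_p(k)-\gamma_t(p)-H_{p_n}(k)+\gamma_t(p_n)\big|=o_p(s_t(p_n)).$$

Theorem 2 yields the first claim.

Under (5) and $a<1$, the expansion (25) holds along every sequence in $J_n$, and $k^{p\gamma}\sim k^{a_n}$ there. So $\sup_{p\in J_n}|\gamma_t(p)-\gamma_t(p_n)|=o(u_n+|A(t)|)$. The proof of Theorem 4 also gives $s_t(p_n)=O(u_n+|A(t)|)$. The second claim follows.

(iii) Apply the argument in (ii) with $p_n=1/\gamma$ and $\hat p=1/\hat\gamma$. It gives $M_{\hat p}/M_{1/\gamma}\overset p\to1$. By (16) and $m\sim\ell_n=1+\ln k$, we obtain $M_{\hat p}/\ln k\overset p\to1$. It remains to use the identity $H_{\hat p}(k)=\hat\gamma-\hat\gamma/M_{\hat p}$. □

### 5.1. Concluding remarks

- For $\rho<0$ and intermediate levels, Theorems 4(ii) and 6(iii) answer Conjecture 1 of Brilhante et al. (2013). The choice $p=1/\gamma$ is consistent, but its error is asymptotic to $-\gamma/\ln k$. Its plug-in version turns any pilot estimator with error $o_p(1/\ln k)$ into one with that logarithmic error.
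- For $\rho<0$ and $k=o(n)$, any advantage in MSE of deterministic orders $p\ge1/(2\gamma)$ over the Hill estimator is a finite-sample effect.
- The MSE results concern deterministic $p$ and $k$. Theorem 6 gives only convergence in probability and in law for random orders. Orders tending to $-\infty$, data-driven levels and dependent data are not covered.
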